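\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{tikz}
\usepackage{hyperref}
\hypersetup{colorlinks=true, citecolor=blue}

\newcommand{\G}{\Gamma}
\newcommand{\D}{\Delta}
\newcommand{\sq}[2]{#1 \succ #2}
\newcommand{\setset}{\textsc{Set-Set}}
\newcommand{\setfmla}{\textsc{Set-Fmla}}
\newcommand{\fmlaset}{\textsc{Fmla-Set}}
\newcommand{\fmlafmla}{\textsc{Fmla-Fmla}}
\newcommand{\Sym}{\mathsf{S}}
\newcommand{\Pres}{\mathsf{Pres}}
\newcommand{\Anc}{\mathsf{A}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Rel}{\mathsf{L}}
\newcommand{\dep}{\operatorname{dp}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}

\title{Restoring transitivity to symmetric probabilistic consequence}
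\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \'Egr\'e and Ripley's symmetric consequence counts an argument as valid when its premises cannot all be highly probable while its conclusions are all highly improbable. At a threshold $x$ with $\frac12<x<1$, it is not transitive. We ask how much of it a transitive relation can keep. Call a \setset\ relation \emph{regular} if it is monotonic, transitive and closed under substitution, and contains the classically valid arguments with one premise and one conclusion. We show that every regular subrelation of symmetric consequence lies in a maximal one, and that there is exactly one maximal one for each $t\in[1-x,x]$. For $t$ strictly inside this interval, it is probability preservation at threshold $t$, disregarding ties, over the models in which some single world has probability at least $1-\max(t,1-t)/x$. It follows that a single-conclusion argument belongs to a regular subrelation only if it already preserves probability at the original threshold. With multiple conclusions, an argument belongs to a regular subrelation iff it belongs to one of three particular maximal ones, and all three are needed.
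\end{abstract}

\section{Introduction}
\label{sec:intro}

Deductively valid arguments can be chained: what one of them concludes, the next may use as a premise. Arguments from uncertain premises are more delicate. If $p$ and $q$ each have probability at least $.9$, then $p\land q$ is in no danger of being improbable. But the same step, repeated often enough, leads to the conclusion that every ticket in a fair lottery will lose (\citealt{kyburg}). So among the patterns of argument that are safe to use once, we can ask which are safe to use over and over, and which of these can be used together.

\citet{er} provide a setting in which this question is precise. Fix a set $\alpha$ of probabilities that count as high, with threshold $x$. An argument with finitely many premises and conclusions is $\alpha$-\emph{preservation} valid if, whenever all its premises have high probability, some conclusion does too. It is $\alpha$-\emph{symmetric} valid if its premises and the negations of its conclusions never all have high probability. The first notion extends the single-conclusion relations of \citet{paris}. The second is tied to the degrees of consistency of \citet{knight02}, and \'Egr\'e and Ripley show that it approaches classical logic gradually as $x$ approaches $1$. For $\frac12<x<1$, however, it is not transitive. It does have transitive parts: they prove that it then contains both $\alpha$-preservation consequence and its dual (\citealt[\S7.5]{er}).

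In this paper we determine how far that containment can be improved. We consider all the subrelations of symmetric consequence that are monotonic, transitive and closed under substitution, and that keep classical entailment between single sentences. We call these its \emph{regular fragments}. Nothing in this definition asks a fragment to have a probabilistic semantics of its own. Our main result, Theorem~\ref{thm:main}, is that the maximal ones have one anyway. For $\frac12<x<1$, they form a family $\M_t$ indexed by the real numbers $t\in[1-x,x]$, and every regular fragment lies in one of them. A counterexample for $\M_t$ is a model that puts every premise above $t$ and every conclusion below $t$, and in which some single world has probability at least
\[
1-\frac{\max(t,1-t)}{x}.
\]
The only adjustment needed is at the two endpoints when $\alpha=[x,1]$: there the maximal fragments are the two preservation relations that \'Egr\'e and Ripley identified. Every $\M_t$ between the endpoints is strictly stronger than preservation at threshold $t$.

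The answer depends heavily on the format of arguments. With a single conclusion, no regular fragment contains any argument beyond the $\alpha$-preservation valid ones. With multiple conclusions, there are arguments that can safely be chained although they fail to preserve probability at every threshold in $[1-x,x]$. All of these lie in $\M_{1/2}$, which is also the only maximal fragment that keeps the classical rules for negation. We prove the classification in a more general form, with separate thresholds for premises and conclusions, as in \citet{knight03} and \citet{ppr}.

The proof treats a regular fragment as a supply of voting rules, an analogy familiar from work on belief and credence (\citealt{dl}). The closest technical precedent we know comes from the study of constraint satisfaction. \citet[Lemma~3.4]{bgs}, using a theorem of \citet{kalai}, show that if every voter in a monotone rule has small Shapley value, then merging voters at random can produce a large unweighted quota rule; see also \citet{bm}. We borrow the idea of random merging. But our rules may have very powerful voters, and such voters are the source of the new maximal fragments. We handle them by following the random merging with a small correction, controlled by concentration of measure. The use of concentration to obtain uniform behaviour up to a small error is an idea of Milman's (see \citealt{gm,gp}).

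Two limits on the scope of the paper should be noted. The language and the probabilities are classical, and arguments are finite. And the classification concerns regular fragments only: we show that it fails if closure under substitution is dropped, and also if classical entailment between single sentences is dropped.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:anchored} introduces the relations $\M_t$ and shows that they are pairwise incomparable regular fragments. Section~\ref{sec:general} shows that every regular fragment lies in one of them. Section~\ref{sec:properties} draws consequences, and Section~\ref{sec:conclusion} concludes.

\section{Probabilistic consequence and regular relations}
\label{sec:prelim}

\subsection{Language and models}

We use a classical propositional language with countably many atoms. An \emph{argument} $\sq{\G}{\D}$ is a pair of finite sets of sentences. This is the \setset\ framework; we speak of \setfmla, \fmlaset\ and \fmlafmla\ arguments when $\D$, $\G$, or both are singletons. A \emph{relation} is a set of arguments.

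\begin{defn}
A \emph{world} is a classical valuation. A \emph{model} is a probability distribution $P$ on finitely many worlds, and $P(\phi)$ is the total probability of the worlds at which $\phi$ is true. The model that gives probability $1$ to the world $w$ is written $\one_w$.
\end{defn}

Since arguments are finite, these models give the same preservation and symmetric relations as arbitrary probability spaces do (\citealt[Fact~4]{er}). Note that any mixture $\lambda P+(1-\lambda)Q$ of models is a model.

A \emph{lottery} is a finite list of consistent sentences $e_i$, its \emph{tickets}, such that each world makes exactly one of them true. There are lotteries of every positive size, and any distribution over the tickets is realized by a model with one world per ticket. For a set $X$ of indices we write $e_X$ for $\bigvee_{i\in X}e_i$, with $e_\emptyset=\bot$. We often use the following observation, which we call \emph{averaging}: if $n$ tickets have total probability $U$, and $0\le k\le n$, then some $k$ of them have total probability at most $kU/n$, and some $k$ of them have total probability at least $kU/n$.

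\subsection{Preservation and symmetric consequence}

An \emph{upset} is an interval $[x,1]$ with $0<x\le1$, called \emph{closed}, or an interval $(x,1]$ with $0\le x<1$, called \emph{open}. In either case $x$ is its \emph{threshold}. The \emph{dual} of an upset $\alpha$ is the upset $\alpha^\star=\{z\in[0,1] \mid 1-z\notin\alpha\}$.

\begin{defn}
Let $\alpha$ and $\beta$ be upsets.
\begin{itemize}
\item $\sq{\G}{\D}$ is in $\Pres(\alpha)$ iff there is no model $P$ with $P(\gamma)\in\alpha$ for all $\gamma\in\G$ and $P(\delta)\notin\alpha$ for all $\delta\in\D$.
\item $\sq{\G}{\D}$ is in $\Sym(\alpha,\beta)$ iff there is no model $P$ with $P(\gamma)\in\alpha$ for all $\gamma\in\G$ and $P(\neg\delta)\in\beta$ for all $\delta\in\D$.
\end{itemize}
A model of the excluded kind is a \emph{counterexample} for the relation in question.
\end{defn}

Thus $\Pres(\alpha)$ is $\alpha$-preservation consequence, and $\Sym(\alpha,\alpha)$ is $\alpha$-symmetric consequence. We will need to know that preservation counterexamples can be taken rational, even when the threshold is not.

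\begin{fact}\label{fact:rational}
An argument outside $\Pres(\alpha)$ has a counterexample in which every world has rational probability.
\end{fact}

\begin{proof}
Let $P$ be a counterexample to $\sq{\G}{\D}$. If $\alpha=[x,1]$, choose a rational $z<x$ with $P(\delta)\le z$ for all $\delta\in\D$. Over the models $P'$ on the same worlds as $P$, maximize $s\in[0,1]$ subject to $P'(\gamma)\ge s$ for $\gamma\in\G$ and $P'(\delta)\le z$ for $\delta\in\D$. This linear program has rational data and is feasible with $s=x$. So it has a rational optimal solution, and that solution is a counterexample. If $\alpha=(x,1]$, choose a rational $z>x$ with $P(\gamma)\ge z$ for all $\gamma\in\G$, and minimize $s\in[0,1]$ subject to $P'(\gamma)\ge z$ and $P'(\delta)\le s$.
\end{proof}

\subsection{Regular relations}

\begin{defn}
A relation $\Rel$ is \emph{regular} iff:
\begin{itemize}
\item it is \emph{monotonic}: if $\sq{\G}{\D}$ is in $\Rel$, so is $\sq{\G,\G'}{\D,\D'}$;
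\item it is \emph{transitive}: if $\sq{\G}{\D,\phi}$ and $\sq{\phi,\G}{\D}$ are in $\Rel$, so is $\sq{\G}{\D}$;
\item it is closed under uniform substitution of sentences for atoms; and
\item it contains every classically valid \fmlafmla\ argument.
\end{itemize}
A \emph{regular fragment} of a relation is a regular subset of it.
\end{defn}

The last clause includes reflexivity, so regular relations are Tarskian. Together with the first two clauses, it also lets us replace any premise or conclusion by a classically equivalent sentence.

Every $\Pres(\alpha)$ is regular. Only substitution calls for comment. Given a substitution $\sigma$ and a model $P$, move the probability of each world $w$ to the world $w\circ\sigma$. The new model gives each $\phi$ the probability $P(\sigma\phi)$, so a counterexample to a substitution instance of an argument yields a counterexample to the argument itself.

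\section{Anchored consequence}
\label{sec:anchored}

\subsection{Definition}

Our candidates for the maximal regular fragments differ from preservation consequence in two ways. They disregard ties at the threshold, and they consider only models with one sufficiently heavy world.

\begin{defn}
Let $0<t<1$ and $0\le m\le 1$. A \emph{$(t,m)$-counterexample} to $\sq{\G}{\D}$ is a model $P$ such that $P(\gamma)>t$ for all $\gamma\in\G$, $P(\delta)<t$ for all $\delta\in\D$, and $P(w)\ge m$ for some world $w$. We call such a $w$ an \emph{anchor}. The relation $\Anc(t,m)$ of \emph{anchored consequence} consists of the arguments with no $(t,m)$-counterexample.
\end{defn}

To see where anchors come from, consider an agent with credences $Q$ who accepts whatever is above $\frac34$ and rejects whatever is below $\frac14$. Pressed to decide the sentences in between, she picks one world $w$ and accepts those that are true there. Ties aside, she now accepts exactly the sentences that are above $\frac12$ in the model $\frac23Q+\frac13\one_w$. Her verdicts therefore respect $\Anc(\frac12,\frac13)$.

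This is more demanding than preservation at $\frac12$. Take a five-ticket lottery, and let $\G$ consist of the ten disjunctions of three tickets. If the lottery is fair, each has probability $\frac35$. But if some world has probability at least $\frac13$, then four of the tickets have total probability at most $\frac23$, and so three of them have total at most $\frac12$. Hence $\sq{\G}{\emptyset}$ is in $\Anc(\frac12,\frac13)$.

\begin{fact}\label{fact:anc-regular}
$\Anc(t,m)$ is regular. If $\kappa$ is an upset with threshold $t$, then $\Pres(\kappa)\subseteq\Anc(t,0)\subseteq\Anc(t,m)$.
\end{fact}

\begin{proof}
The inclusions, monotonicity and the \fmlafmla\ clause are immediate. Substitution works as for preservation, since the image of an anchor is an anchor. For transitivity, let $P$ be a $(t,m)$-counterexample to $\sq{\G}{\D}$ with anchor $w$, and take any $\phi$. If $P(\phi)=t$, replace $P$ by $(1-\varepsilon)P+\varepsilon\one_w$ for a small $\varepsilon>0$. This is still a $(t,m)$-counterexample, and it changes the probability of $\phi$, because $0<t<1$. So we may assume $P(\phi)\ne t$. Then $P$ is a counterexample either to $\sq{\phi,\G}{\D}$ or to $\sq{\G}{\D,\phi}$.
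\end{proof}

We can now set aside the easy cases of our question. If $\frac12\in\alpha$, then $\alpha$-symmetric consequence omits $\sq{p}{p}$ and has no regular fragments. If $\alpha=\{1\}$, it is classical consequence (\citealt[\S7.2]{er}), which is regular. And if $\alpha=(\frac12,1]$, it is by definition $\Anc(\frac12,0)$, so it is again regular.\footnote{This is an exception to the statement in \citet[\S7.4]{er} that symmetric consequence is nontransitive whenever $\frac12\notin\alpha\ne\{1\}$. The proof there uses the validity of $\sq{p,q}{p\land q}$, which requires $\frac23\notin\alpha$. Theorem~\ref{thm:main} will confirm the statement in all other cases.} That leaves the thresholds strictly between $\frac12$ and $1$.

\subsection{Anchored consequence inside symmetric consequence}

\emph{For the rest of the paper, $\alpha$ and $\beta$ are upsets with thresholds $x$ and $y$ such that}
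\[
x<1,\qquad y<1,\qquad x+y>1.
\]
We write $\Sym$ for $\Sym(\alpha,\beta)$. The symmetric case is $\alpha=\beta$ with $\frac12<x<1$. Note that $\Sym$ satisfies all the clauses of regularity other than transitivity; the \fmlafmla\ clause holds because $x+y>1$.

\begin{defn}\label{def:M}
For $t\in[1-y,x]$, let
\[
m(t)=1-\max\Bigl(\frac{t}{x},\frac{1-t}{y}\Bigr).
\]
Let $\M_t=\Anc(t,m(t))$, with two exceptions: if $\alpha$ is closed then $\M_x=\Pres(\alpha)$, and if $\beta$ is closed then $\M_{1-y}=\Pres(\beta^\star)$.
\end{defn}

The function $m$ vanishes at the two endpoints and is positive between them. It peaks at $t_0=x/(x+y)$, and it is affine on each side of $t_0$. In the symmetric case $t_0=\frac12$.

Two remarks will let us treat the exceptions along with the other cases. First, $\M_t\subseteq\Anc(t,m(t))$ for every $t$, by Fact~\ref{fact:anc-regular}. Second, every counterexample $P$ for $\M_t$ gives each premise probability at least $t$ and each conclusion probability at most $t$.

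\begin{fact}\label{fact:sound}
Each $\M_t$ is a regular fragment of $\Sym$.
\end{fact}

\begin{proof}
We have seen that $\M_t$ is regular. Let $Q$ be an $\Sym$-counterexample to $\sq{\G}{\D}$; we need a counterexample for $\M_t$.

Suppose $1-y<t<x$, so that $0<m(t)<1$. Choose $w$ with $Q(w)>0$, and consider $P=\lambda Q+(1-\lambda)\one_w$. When $\lambda=1-m(t)$ we have $P(w)>m(t)$, so this remains true for some $\lambda$ with $1-m(t)<\lambda<1$. For that $\lambda$, and all $\gamma\in\G$ and $\delta\in\D$,
\[
P(\gamma)\ge\lambda x>t\qquad\text{and}\qquad P(\neg\delta)\ge\lambda y>1-t .
\]
So $P$ is a $(t,m(t))$-counterexample.

At the endpoints $Q$ itself will do. It has $Q(\gamma)\in\alpha$ and $Q(\delta)\le1-y<x$, which makes it a counterexample for $\M_x$ whether $\alpha$ is open or closed. It also has $Q(\gamma)\ge x>1-y$ and $Q(\neg\delta)\in\beta$, which makes it a counterexample for $\M_{1-y}$.
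\end{proof}

The anchor cannot be made any heavier:

\begin{fact}\label{fact:sharp}
If $t\in[1-y,x]$ and $m>m(t)$, then $\Anc(t,m)\not\subseteq\Sym$.
\end{fact}

\begin{proof}
Either $(1-m)x<t$ or $(1-m)y<1-t$. In the first case, choose $k<n$ with $k/n>x$ and $(1-m)k/(n-1)\le t$, and let $\G=\{e_X\mid |X|=k\}$ in an $n$-ticket lottery. The fair distribution shows that $\sq{\G}{\emptyset}$ is not in $\Sym$. In a model with a world of probability at least $m$, some $n-1$ tickets have total probability at most $1-m$. By averaging, some member of $\G$ then has probability at most $t$. So $\sq{\G}{\emptyset}$ is in $\Anc(t,m)$. In the second case, choose $k$ and $n$ with $y$ and $1-t$ in place of $x$ and $t$, and use the argument $\sq{\emptyset}{\{\neg e_X\mid |X|=k\}}$.
\end{proof}

\subsection{Telling thresholds apart}

\citet[\S6.2]{er} separate preservation relations by means of disjunctions of tickets in a fair lottery. To separate the $\M_t$, we add one ticket to hold the anchor.

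Given $t\in[1-y,x]$ and $n\ge1$, take a lottery $e_0,e_1,\dots,e_n$. Take a model with one world per ticket, giving $e_0$ probability $m(t)$ and sharing the rest equally. Let $\G_{t,n}$ consist of the $e_X$ whose probability in this model is above $t$, and $\D_{t,n}$ of those whose probability is below $t$. By construction, $\sq{\G_{t,n}}{\D_{t,n}}$ has a $(t,m(t))$-counterexample, so it is not in $\M_t$.

To describe these sets, put
\[
a_t=\frac{t}{1-m(t)}\in(0,x],\qquad b_t=\frac{1-t}{1-m(t)}\in(0,y].
\]
Let $X\subseteq\{1,\dots,n\}$, and let $X^c$ be its complement in $\{0,\dots,n\}$. Then $e_X$ is in $\G_{t,n}$ iff $|X|>a_tn$, and in $\D_{t,n}$ iff $|X|<a_tn$. Similarly, $e_{X^c}$ is in $\G_{t,n}$ iff $|X|<b_tn$, and in $\D_{t,n}$ iff $|X|>b_tn$.

\begin{lemma}\label{lem:separate}
Let $P$ be any model. If $P(\gamma)\ge s$ for all $\gamma\in\G_{t,n}$, then $s\le t+\frac1n$. If $P(\delta)\le s$ for all $\delta\in\D_{t,n}$, then $s\ge t-\frac1n$.
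\end{lemma}

\begin{proof}
Let $U=1-P(e_0)$. Since $(1-t)a_t=tb_t$, we have
\begin{equation}\label{eq:st}
s-t=(1-t)\bigl[s-Ua_t\bigr]+t\bigl[Ub_t-(1-s)\bigr].
\end{equation}
As $0<a_t,b_t<1$, the nearest integers strictly above and strictly below $a_tn$ and $b_tn$ all lie between $0$ and $n$.

Under the first hypothesis, average over $e_1,\dots,e_n$ with $k$ the least integer above $a_tn$. This gives $s\le Ua_t+\frac1n$. Averaging with $k$ the greatest integer below $b_tn$ gives $Ub_t-\frac1n\le1-s$. So both brackets in \eqref{eq:st} are at most $\frac1n$.

Under the second hypothesis, use the greatest integer below $a_tn$ and the least integer above $b_tn$. These give $Ua_t-\frac1n\le s$ and $1-s\le Ub_t+\frac1n$. So both brackets are at least $-\frac1n$.
\end{proof}

\begin{corollary}\label{cor:incomparable}
Let $s,t\in[1-y,x]$ be distinct. Then $\M_s\not\subseteq\M_t$, and $\Pres(\kappa)\not\subseteq\M_t$ for either upset $\kappa$ with threshold $s$.
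\end{corollary}

\begin{proof}
If $\frac1n<|s-t|$, then Lemma~\ref{lem:separate} puts $\sq{\G_{t,n}}{\D_{t,n}}$ in both $\M_s$ and $\Pres(\kappa)$.
\end{proof}

\section{Regular fragments: the general case}
\label{sec:general}

Throughout this section, $\Rel$ is an arbitrary regular fragment of $\Sym$. We have to find a single $t$ such that every argument outside $\M_t$ is outside $\Rel$. We first extract a sequence of voting rules from $\Rel$. Then we read $t$ off their limiting behaviour, and finally we use them to imitate counterexamples.

\subsection{From fragments to voting rules}

Write $[N]=\{1,\dots,N\}$, and think of its members as voters. A \emph{rule} on $[N]$ is a family $F$ of subsets of $[N]$ that is closed under supersets, contains $[N]$, and omits $\emptyset$. Its \emph{dual} $F^\star=\{X\subseteq[N]\mid [N]\setminus X\notin F\}$ is also a rule.

A \emph{profile} is a map $h$ from $[N]$ to worlds, and $h[\phi]$ is the set of $i$ such that $\phi$ is true at $h(i)$. We say that $F$ \emph{refutes} $\sq{\G}{\D}$ iff there is a profile $h$ with $h[\gamma]\in F$ for all $\gamma\in\G$ and $h[\delta]\notin F$ for all $\delta\in\D$.

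The next lemma is a finite form of the usual construction of valuations for a transitive \setset\ relation (see \citealt[\S2.1]{ss}).

\begin{lemma}\label{lem:rules}
For every $N\ge1$ there is a rule $F_N$ on $[N]$ such that:
\begin{itemize}
\item $X\in F_N$ whenever $|X|/N\in\alpha$;
\item $X\in F_N^\star$ whenever $|X|/N\in\beta$; and
\item $F_N$ refutes no argument in $\Rel$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a lottery $e_1,\dots,e_N$. The fair distribution is an $\Sym$-counterexample to
\[
\sq{\{e_X\mid |X|/N\in\alpha\}}{\{e_X\mid 1-|X|/N\in\beta\}},
\]
so this argument is outside $\Rel$. By transitivity, any sentence can be added to at least one side of an argument outside $\Rel$ so that the result stays outside $\Rel$. Add each remaining $e_X$ in turn. By reflexivity and monotonicity, the two sides are disjoint. So for some family $F_N$, the argument
\begin{equation}\label{eq:diagram}
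\sq{\{e_X\mid X\in F_N\}}{\{e_X\mid X\notin F_N\}}
\end{equation}
is outside $\Rel$. The first two claims hold by construction, and in particular $[N]\in F_N$ and $\emptyset\notin F_N$. If $X\subseteq Y$ then $\sq{e_X}{e_Y}$ is in $\Rel$, so by monotonicity $F_N$ must be closed under supersets.

Suppose that $F_N$ refutes an argument $\sq{\G}{\D}$ in $\Rel$, with profile $h$. Let $\sigma$ substitute $e_{h[p]}$ for each atom $p$. If $e_i$ is true at a world $v$, then $v\circ\sigma=h(i)$. Hence each $\sigma\phi$ is classically equivalent to $e_{h[\phi]}$. Apply $\sigma$ to $\sq{\G}{\D}$ and replace equivalents. The result is in $\Rel$, and its premises and conclusions are among those of \eqref{eq:diagram}. This contradicts monotonicity.
\end{proof}

\subsection{Depth}

On sets of size between $(1-y)N$ and $xN$, we know nothing about $F_N$ except that it is closed under supersets. Whether a random set of such a size belongs to $F_N$ may be quite unpredictable. It is more useful to ask how far inside $F_N$ the set lies.

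\begin{defn}
The \emph{depth} $\dep_F(X)$ of $X$ in a rule $F$ is the least size of a set $R$ with $X\setminus R\notin F$.
\end{defn}

So $X\in F$ iff $\dep_F(X)>0$. Since subsets of nonmembers are nonmembers, we also have
\begin{equation}\label{eq:lip}
\dep_F(X)\le\dep_F(Y)+|X\setminus Y|.
\end{equation}
In particular, depth is monotone in $X$, and adding or removing one voter changes it by at most $1$. This lets us use the bounded differences inequality, in the following form.

\begin{theorem}[\citealt{mcdiarmid}]\label{thm:mcd}
Let $Z$ be a function of $N$ independent random variables, and suppose that changing any one of them changes $Z$ by at most $1$. Then for $\varepsilon>0$, the probability that $|Z-\mathbb{E}Z|\ge\varepsilon N$ is at most $2\exp(-2\varepsilon^2N)$.
\end{theorem}

A \emph{$z$-random} subset of $[N]$ is one that includes each voter independently with probability $z$.

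\begin{lemma}\label{lem:limit}
There are an infinite set $I$ of factorials and functions $f,f^\star:[0,1]\to[0,1]$ with the following properties.
\begin{itemize}
\item For each $z\in[0,1]$, if $X$ is a $z$-random subset of $[N]$, then $\dep_{F_N}(X)/N\to f(z)$ and $\dep_{F_N^\star}(X)/N\to f^\star(z)$ in probability, as $N\to\infty$ in $I$.
\item The zero sets of $f$ and $f^\star$ are intervals $[0,a]$ and $[0,b]$, where $a\le x$, $b\le y$ and $a+b\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $f_N(z)$ be the expectation of $\dep_{F_N}(X)/N$ for $z$-random $X$, and define $f_N^\star$ in the same way from $F_N^\star$. For $z\le z'$ we can couple a $z$-random set and a $z'$-random set so that the first is included in the second. Then \eqref{eq:lip} gives $0\le f_N(z')-f_N(z)\le z'-z$, and likewise for $f_N^\star$. By the Arzel\`a--Ascoli theorem, both sequences converge uniformly along some infinite set $I$ of factorials. Call the limits $f$ and $f^\star$. The first claim now follows from Theorem~\ref{thm:mcd}.

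The limits are continuous and nondecreasing, and they vanish at $0$. So their zero sets are intervals $[0,a]$ and $[0,b]$. Every set with more than $xN$ members is in $F_N$, so $\dep_{F_N}(X)\ge|X|-xN$. Thus $f(z)\ge z-x$, and $a\le x$. In the same way $b\le y$.

Finally, suppose $a+b<1$, and choose $z$ with $a<z<1-b$. Then $f(z)>0$ and $f^\star(1-z)>0$. The complement of a $z$-random set $X$ is $(1-z)$-random. So with probability tending to $1$, both $X\in F_N$ and $[N]\setminus X\in F_N^\star$. This contradicts the definition of $F_N^\star$.
\end{proof}

\subsection{The classification}

Fix $I$, $f$, $f^\star$, $a$ and $b$ as in Lemma~\ref{lem:limit}, and for the next two lemmas put
\[
t=\frac{a}{a+b}.
\]
Because $a+b\ge1$, we have
\begin{equation}\label{eq:range}
t\le a\le x\qquad\text{and}\qquad 1-t\le b\le y,
\end{equation}
so $t\in[1-y,x]$.

The following lemma is the central step. We choose a profile at random. Some of the conditions for a refutation then hold with room to spare, while the others fail at worst narrowly. We repair all the narrow failures at once by sending a few voters to the anchor.

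\begin{lemma}\label{lem:key}
$\Rel\subseteq\Anc(t,m(t))$.
\end{lemma}

\begin{proof}
Let $P$ be a $(t,m(t))$-counterexample to $\sq{\G}{\D}$, with anchor $w$. By Lemma~\ref{lem:rules}, it is enough to show that some $F_N$ refutes this argument.

We begin by taking some probability away from the anchor. We have
\[
(a+b)(1-P(w))\le(a+b)\max\Bigl(\frac tx,\frac{1-t}y\Bigr)=\max\Bigl(\frac ax,\frac by\Bigr)\le1 .
\]
So there is a model $Q$ with $Q(v)=(a+b)P(v)$ for every world $v\ne w$, and with the remaining probability on $w$. For any sentence $\psi$ that is false at $w$, we have $Q(\psi)=(a+b)P(\psi)$.

Next, note that $h[\phi]\in F_N$ iff $h[\neg\phi]\notin F_N^\star$. So each condition for a refutation can be written as a condition on a sentence that is false at $w$. The table lists these conditions. Its last column follows from $P(\gamma)>t$ and $P(\delta)<t$.
\[
\begin{array}{lll}
\text{Sentence} & \text{Condition on }h & \text{What we know}\\ \hline
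\gamma\in\G\text{, false at }w & h[\gamma]\in F_N & Q(\gamma)>a\\
\delta\in\D\text{, true at }w & h[\neg\delta]\in F_N^\star & Q(\neg\delta)>b\\
\gamma\in\G\text{, true at }w & h[\neg\gamma]\notin F_N^\star & Q(\neg\gamma)<b\\
\delta\in\D\text{, false at }w & h[\delta]\notin F_N & Q(\delta)<a
\end{array}
\]
Call the conditions in the first two rows \emph{positive} and the others \emph{negative}. Each condition mentions a set and a rule, and by its depth we mean the depth of that set in that rule.

Choose $h(1),\dots,h(N)$ independently according to $Q$. Then each $h[\psi]$ is a $Q(\psi)$-random set. By Lemma~\ref{lem:limit}, the depth of a positive condition, divided by $N$, tends in probability to a positive limit. For a negative condition the limit is $0$. Choose $c>0$ below all the positive limits, and let $n=|\G|+|\D|+1$. There are finitely many conditions, so for large $N\in I$ there is a profile $h$ for which every positive condition has depth greater than $cN$, and every negative condition has depth at most $cN/n$.

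For each negative condition, choose at most $cN/n$ voters whose removal takes its set out of its rule. Let $R$ be the set of all the chosen voters, so that $|R|\le cN$. Define $h'(i)=w$ for $i\in R$, and $h'(i)=h(i)$ otherwise. For every $\psi$ that is false at $w$,
\[
h'[\psi]=h[\psi]\setminus R .
\]
So $h'$ meets every negative condition, since subsets of nonmembers are nonmembers. It also meets every positive condition, since $|R|$ is less than its depth. Thus $F_N$ refutes $\sq{\G}{\D}$.
\end{proof}

It remains to deal with the two exceptions in Definition~\ref{def:M}, where counterexamples may involve ties. This is the reason for working with factorials.

\begin{lemma}\label{lem:ends}
If $t=x$ and $\alpha$ is closed, then $\Rel\subseteq\Pres(\alpha)$. If $t=1-y$ and $\beta$ is closed, then $\Rel\subseteq\Pres(\beta^\star)$.
\end{lemma}

\begin{proof}
In the first case, \eqref{eq:range} gives $t=a=x$, and so $b=1-x$. Let $P$ be a $\Pres(\alpha)$-counterexample to $\sq{\G}{\D}$. By Fact~\ref{fact:rational} we may take it to be rational, so that for large $N\in I$ every $NP(v)$ is an integer.

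Choose $h(1),\dots,h(N)$ independently according to $P$. Each $\delta\in\D$ has $P(\neg\delta)>1-x=b$. So there is a $c>0$ such that, with probability tending to $1$, every $h[\neg\delta]$ has depth greater than $cN$ in $F_N^\star$. By the law of large numbers, with probability tending to $1$ we can also change at most $cN$ values of $h$ to get a profile $h'$ that uses each world $v$ exactly $NP(v)$ times. Fix $N$ and $h$ for which both things happen. By \eqref{eq:lip}, each $h'[\neg\delta]$ is in $F_N^\star$, that is, $h'[\delta]\notin F_N$. And each $\gamma\in\G$ has $|h'[\gamma]|/N=P(\gamma)\in\alpha$, so $h'[\gamma]\in F_N$ by Lemma~\ref{lem:rules}. Thus $F_N$ refutes the argument, and it is not in $\Rel$.

In the second case, \eqref{eq:range} gives $b=y$ and $a=1-y$. A rational $\Pres(\beta^\star)$-counterexample has $P(\gamma)>a$ and $P(\neg\delta)\in\beta$. The same construction now gives $h'[\gamma]\in F_N$ because of depth, and $h'[\neg\delta]\in F_N^\star$ because of size.
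\end{proof}

We now have our main result, which we state with its assumptions in full.

\begin{theorem}\label{thm:main}
Let $\alpha$ and $\beta$ be upsets with thresholds $x,y<1$ such that $x+y>1$. Then every regular fragment of $\Sym(\alpha,\beta)$ is contained in $\M_t$ for some $t\in[1-y,x]$. The relations $\M_t$ are pairwise incomparable, and they are exactly the maximal regular fragments of $\Sym(\alpha,\beta)$.
\end{theorem}

\begin{proof}
The first claim is Lemmas~\ref{lem:key} and~\ref{lem:ends}. The $\M_t$ are regular fragments by Fact~\ref{fact:sound}, so every maximal regular fragment is one of them. They are pairwise incomparable by Corollary~\ref{cor:incomparable}. Finally, if a regular fragment contains $\M_s$, then it lies in some $\M_t$, and incomparability forces $t=s$. So each $\M_s$ is maximal.
\end{proof}

In particular $\Sym$ is not transitive, since otherwise it would be its own unique maximal regular fragment.

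\section{Properties of regular fragments}
\label{sec:properties}

\subsection{Relations to preservation consequence}

We first show that the anchor is never idle, however light it is.

\begin{fact}\label{fact:example}
For each $n\ge4$ there is an argument that is in $\Anc(t,m)$ for every $t$ and every $m\ge\frac2n$, but is not in $\Anc(s,0)$ for any $s\in[\frac2n,1-\frac2n]$.
\end{fact}

\begin{proof}
Take a lottery with $n$ red tickets and $n$ blue ones. The premises are all the disjunctions of $n-1$ red tickets and two blue ones. The conclusions are all the disjunctions of $n-2$ red tickets and one blue one.

Suppose a model makes every premise more probable than every conclusion. Let $U$ be the total probability of the red tickets, and let $u$ and $u'$ be the largest probabilities of a red and of a blue ticket. By averaging, some premise has probability at most $U-u+2(1-U)/n$, and some conclusion has probability at least $U-2U/n+u'$. Hence $u+u'<\frac2n$, and no world has probability as large as $\frac2n$. This proves the first claim.

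Now share $U$ equally among the red tickets and $1-U$ equally among the blue ones. Every conclusion has probability $((n-3)U+1)/n$, and every premise has probability exactly $\frac1n$ more. As $U$ runs through $[0,1]$, the first quantity runs through $[\frac1n,1-\frac2n]$. Setting it to $s-\frac1{2n}$ gives an $(s,0)$-counterexample.
\end{proof}

We can now say exactly when a preservation relation can be strengthened inside $\Sym$, and how far.

\begin{corollary}\label{cor:pres}
\leavevmode
\begin{itemize}
\item $\Pres(\alpha)$ is a maximal regular fragment of $\Sym$ iff $\alpha$ is closed or $x$ is irrational. Likewise, $\Pres(\beta^\star)$ is one iff $\beta$ is closed or $y$ is irrational.
\item If $\kappa$ is an upset with threshold $s\in(1-y,x)$, then $\Pres(\kappa)\subsetneq\M_s$, and $\M_s$ is the largest regular relation between $\Pres(\kappa)$ and $\Sym$.
\end{itemize}
\end{corollary}

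\begin{proof}
We have $\Pres(\alpha)\subseteq\M_x$ and $\Pres(\beta^\star)\subseteq\M_{1-y}$, so the first claim is about when equality holds. It holds by definition in the closed cases. It holds at an irrational threshold by Fact~\ref{fact:rational}, since a rational counterexample then has no ties. For the remaining cases let $\Sigma=\{e_X\mid|X|=k\}$ in an $n$-ticket lottery. If $\alpha=(\frac kn,1]$, then $\sq{\emptyset}{\Sigma}$ is in $\M_x$ by averaging, while the fair distribution excludes it from $\Pres(\alpha)$. If $\beta^\star=[\frac kn,1]$, then $\sq{\Sigma}{\emptyset}$ separates $\M_{1-y}$ from $\Pres(\beta^\star)$ in the same way.

For the second claim, the inclusion is Fact~\ref{fact:anc-regular}, and it is strict by Fact~\ref{fact:example} with $n$ large. Any regular relation between $\Pres(\kappa)$ and $\Sym$ lies in some $\M_t$, and $t=s$ by Corollary~\ref{cor:incomparable}.
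\end{proof}

\subsection{Which arguments can be chained}

Call an argument \emph{chainable} iff it belongs to some regular fragment of $\Sym$. This means that we can combine its substitution instances with one another and with classical \fmlafmla\ steps, using transitivity and monotonicity as often as we like, and never leave $\Sym$. Although there are continuum many maximal fragments, three of them are enough to test a single argument. Recall that $t_0=x/(x+y)$.

\begin{theorem}\label{thm:three}
An argument is chainable iff it belongs to $\M_{1-y}$, $\M_{t_0}$ or $\M_x$. None of the three can be omitted.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, the chainable arguments are those in some $\M_t$. Suppose an argument has a counterexample $P_0$ for $\M_{t_0}$ and a counterexample $P_1$ for $\M_x$. Let $t=\theta t_0+(1-\theta)x$ with $0<\theta<1$. Since $m$ is affine on $[t_0,x]$ and $m(x)=0$, we have $m(t)=\theta m(t_0)$. So $\theta P_0+(1-\theta)P_1$ is a $(t,m(t))$-counterexample: it inherits the anchor of $P_0$, and its inequalities are strict because those of $P_0$ are. The same reasoning applies between $1-y$ and $t_0$. Hence an argument outside the three named relations is outside every $\M_t$.

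For large $n$, the argument of Fact~\ref{fact:example} is in $\M_{t_0}$ and in neither of the other two. Also for large $n$, the argument $\sq{\G_{t_0,n}}{\emptyset}$ is in $\M_x$, by Lemma~\ref{lem:separate}. It has a $(t_0,m(t_0))$-counterexample, and this is also a $(1-y,0)$-counterexample, since there are no conclusions and $t_0>1-y$. So it is in neither $\M_{t_0}$ nor $\M_{1-y}$. In the same way, $\sq{\emptyset}{\D_{t_0,n}}$ is in $\M_{1-y}$ and in neither of the other two.
\end{proof}

For example, take symmetric consequence at $[\frac34,1]$. An argument is chainable iff it preserves probability at least $\frac34$, or preserves probability greater than $\frac14$, or belongs to $\Anc(\frac12,\frac13)$.

When either side of the argument is a single sentence, one test is enough.

\begin{theorem}\label{thm:setfmla}
A \setfmla\ argument is chainable iff it is in $\Pres(\alpha)$. A \fmlaset\ argument is chainable iff it is in $\Pres(\beta^\star)$.
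\end{theorem}

\begin{proof}
Both preservation relations are regular fragments of $\Sym$, which gives the right-to-left directions. Conversely, let $Q$ be a $\Pres(\alpha)$-counterexample to $\sq{\G}{\phi}$, and let $t\in[1-y,x]$. We show that the argument is outside $\M_t$. If $t=x$ and $\alpha$ is closed, there is nothing to prove.

Otherwise, let $g$ be the least of the $Q(\gamma)$, or $1$ if $\G$ is empty. Then $g\ge x$, $g>t$ and $g>Q(\phi)$. Choose a world $w$ with $Q(w)>0$ at which $\phi$ is false, and let $P=\lambda Q+(1-\lambda)\one_w$. When $\lambda=t/g$, we have $P(\phi)=\lambda Q(\phi)<t$ and $P(w)>1-t/g\ge m(t)$. Both inequalities survive a small increase in $\lambda$, after which $P(\gamma)\ge\lambda g>t$ for all $\gamma\in\G$. So there is a $(t,m(t))$-counterexample.

A $\Pres(\beta^\star)$-counterexample to $\sq{\phi}{\D}$ gives every $\neg\delta$ a probability in $\beta$, and gives $\neg\phi$ a probability outside $\beta$. Apply the same reasoning to these sentences, with $\beta$, $y$ and $1-t$ in place of $\alpha$, $x$ and $t$.
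\end{proof}

This can be restated without mentioning multiple conclusions. For $0<\zeta<\eta<1$, consider the relation of \citet{ppr} that holds when premises of probability at least $\eta$ guarantee a conclusion of probability at least $\zeta$. It is the \setfmla\ part of $\Sym([\eta,1],(1-\zeta,1])$. Any subrelation $\vdash$ of it that satisfies the single-conclusion versions of our four clauses gives a regular fragment, consisting of the $\sq{\G}{\D}$ such that $\G\vdash\delta$ for some $\delta\in\D$. So there is a largest such $\vdash$, and it does not depend on $\zeta$. It is preservation of probability at least $\eta$, the relation studied by \citet{paris}.

\subsection{Negation}

Symmetric consequence lets a sentence move from one side of an argument to the other by being negated, while no preservation relation does (\citealt[\S\S6.3, 7.1]{er}). There is a single best way to keep this feature in a regular fragment.

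\begin{corollary}\label{cor:negation}
Let $\alpha=\beta$, with $\frac12<x<1$. Then $\M_{1/2}=\Anc(\frac12,1-\frac1{2x})$ is the largest regular fragment of $\Sym$ that contains both $\sq{p,\neg p}{\emptyset}$ and $\sq{\emptyset}{p,\neg p}$. It contains $\sq{\phi,\G}{\D}$ iff it contains $\sq{\G}{\D,\neg\phi}$, and it contains $\sq{\G}{\D,\phi}$ iff it contains $\sq{\neg\phi,\G}{\D}$. It becomes strictly stronger as $x$ increases.
\end{corollary}

\begin{proof}
Since $P(\phi)>\frac12$ iff $P(\neg\phi)<\frac12$, the relation $\M_{1/2}$ contains both arguments and satisfies both equivalences. Now take two worlds that disagree on $p$, and give each probability $\frac12$. Either can serve as an anchor for any $t$, because $m(t)\le1-\frac1{2x}<\frac12$. This model excludes the first argument from $\M_t$ when $t<\frac12$, and the second when $t>\frac12$. So by Theorem~\ref{thm:main}, a regular fragment containing both lies in $\M_{1/2}$. Finally, if $x<x'<1$, then $\Anc(\frac12,1-\frac1{2x'})$ contains $\M_{1/2}$, and by Fact~\ref{fact:sharp} it is not contained in $\Sym$.
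\end{proof}

So symmetric consequence has a Tarskian companion that shares its rules for negation and strengthens along with it. The companion does not approach classical logic, though. The argument $\sq{p,q}{p\land q}$ fails to preserve probability at every threshold below $1$, so by Theorem~\ref{thm:setfmla} it is never chainable.

\subsection{The role of regularity}

We close by showing that neither of the last two clauses of regularity can be dropped from Theorem~\ref{thm:main}.

For substitution, let $\alpha=\beta$ with $\frac23<x<1$, and fix two atoms $p$ and $q$. Let $C(\G)$ consist of the classical consequences of single members of $\G$, together with the consequences of $p\land q$ in case both $p$ and $q$ are among the former. Then $C$ is a closure operator, so the arguments $\sq{\G}{\D}$ such that $\D$ meets $C(\G)$ form a relation satisfying the other three clauses. This relation lies inside $\Sym$, since $2x-1>1-x$. But it contains $\sq{p,q}{p\land q}$, so it lies in no $\M_t$.

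The \fmlafmla\ clause takes a little more work.

\begin{fact}\label{fact:needed}
There is a reflexive, monotonic, transitive subrelation of $\Sym$, closed under substitution, that is contained in no $\M_t$.
\end{fact}

\begin{proof}
Choose $c$ and $d$ with $1-y<c<d<x$ and $xd<c$, and let $E=\alpha\cup[c,d]$. Define $\Pres(E)$ just as for upsets. It has the four listed properties. It lies inside $\Sym$, because an $\Sym$-counterexample gives each conclusion probability at most $1-y$. Fix $t\in[1-y,x]$. We show that $\Pres(E)$ contains $\sq{\G_{t,n}}{\D_{t,n}}$ for large $n$.

Suppose $P$ is a $\Pres(E)$-counterexample to this argument, and let $\rho=\min(d-c,x-d)$. List the tickets among $e_1,\dots,e_n$ that have probability less than $\rho$, in nondecreasing order of probability. There are $r\ge n-1/\rho$ of them, and $r>a_tn+1$ for large $n$. Let $s_k$ be the total probability of the first $k$. Then $s_k\notin E$ for $k<a_tn$, and $s_k\in E$ for $k>a_tn$. So once the sequence $s_0,\dots,s_r$ enters $E$, it stays there.

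If $s_r\ge x$, then the sequence visits $[c,d]$ and later $(d,x)$, because its steps are shorter than $\rho$. That is impossible, so $s_r<x$, and since $s_r\in E$ we get $s_r\le d$. Now let $k$ be the least integer above $a_tn$. By the ordering of the tickets,
\[
s_k\le\frac kr\,s_r\le\frac{xn+1}{n-1/\rho}\,d .
\]
For large $n$ this is less than $c$, contradicting $s_k\in E$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Symmetric consequence leaves a gap between what is probable enough to assume and what is too improbable to conclude. We have seen that a maximal regular fragment has to close that gap with a single threshold. Apart from the treatment of ties, all it gains over probability preservation at that threshold is the assumption that one world carries a certain share of the probability. Figure~\ref{fig:tent} shows how that share depends on the threshold.

\begin{figure}[ht]
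\centering
\begin{tikzpicture}[x=11cm,y=7cm]
\draw[->] (0.1,0) -- (0.92,0) node[right] {$t$};
\draw[->] (0.1,0) -- (0.1,0.43) node[above] {$m$};
\fill[black!10] (0.25,0) -- (0.5,0.3333) -- (0.75,0) -- cycle;
\draw[ultra thick] (0.25,0) -- (0.5,0.3333) -- (0.75,0);
\draw[dotted] (0.1,0.3333) -- (0.5,0.3333) -- (0.5,0);
\fill (0.25,0) circle (2.5pt);
\fill (0.5,0.3333) circle (2.5pt);
\fill (0.75,0) circle (2.5pt);
\node[left] at (0.1,0.3333) {$1-\frac1{2x}$};
\node[below] at (0.25,-0.01) {$1-x$};
\node[below] at (0.5,-0.01) {$\frac12$};
\node[below] at (0.75,-0.01) {$x$};
\node[above left] at (0.255,0) {$\Pres(\alpha^\star)$};
\node[above right] at (0.75,0) {$\Pres(\alpha)$};
\node[above] at (0.5,0.345) {$\M_{1/2}$};
\end{tikzpicture}
\caption{The maximal regular fragments of $\alpha$-symmetric consequence, for $\alpha=[x,1]$ with $\frac12<x<1$. There is one for each point on the thick line, with threshold $t$ and an anchor of probability at least $m$. The three marked fragments together contain every chainable argument.}
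\label{fig:tent}
\end{figure}

Some questions remain open. If an argument is not chainable, then some finite derivation from its instances leaves $\Sym$; our proof passes to a limit, and we have given no bound on the length of that derivation. Fact~\ref{fact:needed} shows that there are further Tarskian fragments once classical entailment between single sentences is given up, and we do not know how to classify them. Finally, we have not considered infinite arguments, or languages with a conditional that expresses conditional probability.

\end{document}
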